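# Noisy population recovery under minimal independence, and a one-sided reverse Bonami-Beckner inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy population recovery one must learn a distribution supported on $k$ strings of $\{0,1\}^n$, from samples in which each bit is flipped with probability $(1-\mu)/2$. The polynomial time algorithm of De, Saks and Tang [FOCS 2016] assumes fully independent flips, and its exponent is $\tilde O(1/\mu^4)$. We give an algorithm that runs in time polynomial in $(k^{\log(2/\mu)},n,1/\varepsilon)$ and needs the flips to be only $(\lfloor\log_2k\rfloor+1)$-wise independent. Their joint law may be unknown, and may depend on the string. For every $\mu\le1/2$ this amount of independence is optimal: with one less, recovery is impossible. The main ingredient is a reverse Bonami-Beckner inequality that holds for all such noise, and in which only the negative part of the function has to be sparse.

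## 1 Introduction

Suppose that an agency publishes a table of yes/no records after flipping every entry with probability close to one half. If the population consists of a few types of record and the flips are independent, then the types and their frequencies can be reconstructed. The agency might try to prevent this by correlating the flips, in secret and as a function of the record. It would still keep each small group of flips independent, so that statistics on a few attributes remain usable. We determine how large these groups must be for reconstruction to be possible, and show that it is efficient as soon as it is possible.

Learning problems of this kind go back to Kearns et al. [KMR+94], and the present formulation is due to Dvir et al. [DRWY12]. We use the following generalization of their noise model. A **$(\mu,t)$-channel**, for $0<\mu<1$, is a random map $\Lambda$ that sends $x\in\{0,1\}^n$ to $x+e$, where for each fixed $x$:

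- each bit of $e$ equals $1$ with probability $(1-\mu)/2$;
- any $t$ or fewer bits of $e$ are independent.

Nothing else is assumed, and the law of $e$ may vary with $x$. The usual noise operator $T_\mu$, with fully independent flips, is a $(\mu,t)$-channel for every $t$. A learner receives independent samples $\Lambda(x)$, where $x$ is drawn from an unknown distribution $\pi$ supported on at most $k$ strings, and has to estimate $\pi$. It knows $k\ge 2$ and $\mu$, but not $\Lambda$.

For $T_\mu$ with $\mu$ fixed, Wigderson and Yehudayoff [WY12] achieved time $\mathrm{poly}(k^{\log k},n,1/\varepsilon)$, and Lovett and Zhang [LZ15] replaced $k^{\log k}$ by $k^{\log\log k}$. The best published bound we know of is $\mathrm{poly}((k/\varepsilon)^{\tilde O(1/\mu^4)},n)$, by De, Saks and Tang [DST16]. The estimators of [WY12] are built from marginals on $O(\log k)$ coordinates, so they tolerate limited independence. The two later papers filter the samples by an event that can involve all the coordinates, and their analysis uses full independence. We improve the running time and remove this assumption. All logarithms written $\log$ are in base $2$.

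**Theorem 1.1.** *Let $t=\lfloor\log k\rfloor+1$. There is an algorithm that, given samples of $\pi$ through any unknown $(\mu,t)$-channel, outputs with probability at least $1-\delta$ a distribution $\pi'$ with $\|\pi'-\pi\|_1\le\varepsilon$. It uses*
$$k^{O(1)}\,\mu^{-2t}\,\varepsilon^{-2}\log(2n/\delta)$$
*samples, and its running time is larger by a factor polynomial in $n$, $k$ and the bit lengths of $\mu,\varepsilon,\delta$. The implied constants are absolute.*

Already for independent noise, this lowers the exponent of $k$ from $\tilde O(1/\mu^4)$ to $2\log(1/\mu)+O(1)$, and that of $1/\varepsilon$ to $2$. The factor $\mu^{-2t}$ is necessary. The value of $t$ is also exact: for $\mu\le1/2$, some $(\mu,t-1)$-channel sends two distributions with disjoint supports of size at most $k$ to the same output distribution.

Behind the algorithm is an inequality. Extend $\Lambda$ linearly to functions $f:\{0,1\}^n\to\mathbb R$ by $(\Lambda f)(y)=\sum_xf(x)\Pr[\Lambda(x)=y]$. Lovett and Zhang proved that $\|T_\mu f\|_1\ge k^{-O(\log\log k+\log1/\mu)}\|f\|_1$ when $f$ has at most $k$ nonzero values. We only need to count the negative values.

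**Theorem 1.2.** *There is an absolute constant $c>0$ such that the following holds for all $t\ge1$. If $f:\{0,1\}^n\to\mathbb R$ is nonzero and is negative at fewer than $2^t$ points, then for every $(\mu,t)$-channel $\Lambda$,*
$$\|\Lambda f\|_1\ \ge\ \frac{(c\mu)^t}{\min(n,|\mathrm{supp}(f)|)}\,\|f\|_1 .$$

Thus a sparse distribution can be told apart from every distribution that is far from it, sparse or not. This is what allows the algorithm to finish with a linear program. For sparse functions we obtain the following.

**Corollary 1.3.** *Let $X\subseteq\{0,1\}^n$ have size at most $k$, where $k\ge2$, and let $d=\lfloor\log k\rfloor$.*

1. *For every $f$ supported on $X$ and every $(\mu,d)$-channel $\Lambda$, we have $\|\Lambda f\|_1\ge k^{-O(1)}\mu^d\|f\|_1$.*
2. *Every $g:X\to[-1,1]$ extends to a polynomial of degree at most $d$ that is bounded by $k^{O(1)}$ on all of $\{0,1\}^n$.*

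The case $\Lambda=T_\mu$ of the first part gives the bound asked for in [LZ15, Problem 4.1], in the form $k^{-O(\log(2/\mu))}$. We have not optimized the absolute constants, and they are large.

**Related works.** When bits are erased rather than flipped, Moitra and Saks [MS13] gave a polynomial time algorithm with no restriction on the support. For bit flips some restriction is needed, as otherwise the sample complexity is exponential in $n^{1/3}$ [DOS20, PSW17]. Independent flips of unknown rates are treated in [LZ17]. The classical reverse Bonami-Beckner inequality of Borell [Bor82] concerns non-negative functions.

Kahle [Kah10] proved that a nonzero function whose Fourier coefficients vanish up to degree $t$ has at least $2^t$ negative values. Theorem 1.2 is a stable version of this fact, with polynomial loss. Likewise, interpolation in degree $\lfloor\log k\rfloor$ is classical, and the content of Corollary 1.3 is the bound on the interpolant. The interpolants of [WY12] have norm $k^{O(\log k)}$, and those of [LZ15] have norm $k^{O(\log r)}$ for sets in a Hamming ball of radius $r$. A quasi-polynomial estimate of the same type is used in the recent work [LJS26].

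**Proof overview.** A polynomial of degree $t$ has the same expectation under all $(\mu,t)$-channels. So it suffices to find a bounded polynomial of degree $t$ that correlates with $f$. The works [WY12, LZ15, DST16] bound their polynomials through the sum of the absolute values of the coefficients. We instead use products of matrices of norm at most one, which are bounded however large that sum is.

The first step reaches degree about $4\log k$. By duality, it reduces to showing that a product of commuting projections of bounded norm, on a Euclidean space of dimension $k$, has norm polynomial in $k$. We prove that the sum of the cube roots of the singular values never increases along such a product.

The second step lowers the degree for special sets. If the points have partial identifiers of size $h$, in the sense of [WY12], then a polynomial of degree $O(h)$ concentrates $f$ on a much smaller set, to which the first step applies. The total degree is $O(h)$ plus an arbitrarily small multiple of $\log k$.

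The third step is an induction on $t$ that loses nothing in the degree. Points lying in a small subcube with proportionally few negative values are handled by the induction hypothesis. The remaining points turn out to have short partial identifiers. Non-negative polynomials are used beforehand to cut the support down to $O(4^t)$ points.

**Paper organization.** Section 2 introduces the test functions. Section 3 proves Theorem 1.2 and Corollary 1.3, and gives the examples showing tightness. Section 4 proves Theorem 1.1, and Section 5 lists what remains open.

## 2 Preliminaries

For functions on $\{0,1\}^n$ we write $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|_1=\sum_x|f(x)|$. Let $\chi_a(y)=(-1)^{y_a}$ for $a\in[n]$, let $\chi_0\equiv1$, and let $\chi_S=\prod_{a\in S}\chi_a$. For $\rho\in[0,1]$, let $\nu_\rho$ be the product distribution in which each bit is $1$ with probability $(1-\rho)/2$. Then $(T_\rho p)(y)=\mathbb E_{e\sim\nu_\rho}p(y+e)$ and $T_\rho\chi_S=\rho^{|S|}\chi_S$. A subcube of codimension $s$ is obtained by fixing $s$ coordinates. The norm of a matrix is its Euclidean operator norm.

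A *query matrix* $Z(y)$ is a diagonal matrix each of whose diagonal entries is one of the functions $\chi_0(y),\dots,\chi_n(y)$. Let $\mathcal Q_t$ be the set of real functions of the form
$$p(y)=W_tZ_t(y)W_{t-1}\cdots W_1Z_1(y)W_0,\tag{1}$$
where the $Z_j$ are query matrices and the $W_j$ are constant real matrices of norm at most $1$. Here $W_0$ has one column, $W_t$ has one row, and the other dimensions are arbitrary. In particular, $\mathcal Q_0$ consists of the constants in $[-1,1]$. Such functions are familiar from quantum query complexity [BSS03, ABP19], although all our algorithms are classical. Define the seminorm
$$N_t(f)=\sup_{p\in\mathcal Q_t}\langle f,p\rangle .$$

**Claim 2.1.** *Every $p\in\mathcal Q_t$ has degree at most $t$ and satisfies $|p|\le1$. The set $\mathcal Q_t$ is convex and symmetric. It contains $\mathcal Q_{t-1}$, the characters $\chi_S$ with $|S|\le t$, and the indicators of subcubes of codimension at most $t$. Moreover, $\mathcal Q_s\cdot\mathcal Q_t\subseteq\mathcal Q_{s+t}$. Consequently,*
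$$N_t(f)\le\|f\|_1,\qquad N_s(fp)\le N_{s+t}(f)\quad\text{for }p\in\mathcal Q_t.$$

*Proof.* To form $\lambda p+(1-\lambda)p'$, take direct sums of the inner matrices, and concatenate the end vectors with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$. To multiply two functions, write one product after the other. Characters are products of $1\times1$ query matrices, and the indicator of a subcube is an average of signed characters. The rest is immediate from (1). ∎

Noise can be undone on low degree polynomials by a standard extrapolation.

**Claim 2.2.** *Let $t\ge1$. There are explicit numbers $c_0,\dots,c_t$ with $\sum_j|c_j|\le(6/\mu)^t$ such that, for every $p$ of degree at most $t$, the function $p^\sharp=\sum_jc_jT_{j/t}p$ satisfies $\mathbb E\,p^\sharp(\Lambda(x))=p(x)$ for all $x$ and all $(\mu,t)$-channels $\Lambda$. In particular,*
$$N_t(f)\le(6/\mu)^t\|\Lambda f\|_1 .$$

*Proof.* Take the Lagrange coefficients $c_j=\prod_{i\ne j}\frac{1/\mu-i/t}{j/t-i/t}$, so that $\sum_jc_j(j/t)^s=\mu^{-s}$ for $0\le s\le t$. They satisfy
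$$\sum_j|c_j|\le\mu^{-t}\sum_j\frac{t^t}{j!\,(t-j)!}=\mu^{-t}\frac{(2t)^t}{t!}\le(6/\mu)^t.$$
For $|S|\le t$ we have $\chi_S^\sharp=\mu^{-|S|}\chi_S$ and $\mathbb E\,\chi_S(\Lambda(x))=\mu^{|S|}\chi_S(x)$, which gives the identity. Finally, $\langle f,p\rangle=\langle\Lambda f,p^\sharp\rangle$, and $|p^\sharp|\le(6/\mu)^t$ when $|p|\le1$. ∎

**Claim 2.3.** *A nonsingular $m\times m$ matrix with entries in $\{-1,0,1\}$ has at least $m/2$ singular values that are at least $1/m$.*

*Proof.* Each singular value is at most $m$. Their product is the absolute value of the determinant, which is at least $1$. ∎

## 3 Lower bounding the norm under limited independence

By Claim 2.2, Theorem 1.2 reduces to a statement that does not mention noise. Write $w(f)=\min(n,|\mathrm{supp}(f)|)$.

**Proposition 3.1.** *Let $G=10^6$ and $t\ge0$. If $f:\{0,1\}^n\to\mathbb R$ is negative at fewer than $2^t$ points, then*
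$$\|f\|_1\le w(f)\,2^{Gt}N_t(f).$$

We begin with sparse functions, and allow the degree to be four times too large.

**Lemma 3.2.** *If $|\mathrm{supp}(f)|\le k$ and $2^s\ge2k^4$, then $\|f\|_\infty\le4k^3N_s(f)$.*

The proof is in Section 3.1. Next we identify sets on which a much lower degree suffices. Call a set *$h$-triangular* if its points can be ordered $x_1,x_2,\dots$ and given subcubes $C_{x_i}\ni x_i$ of codimension at most $h$, so that $x_j\notin C_{x_i}$ whenever $j<i$. These subcubes are partial identifiers in the terminology of [WY12]. Every subset of an $h$-triangular set is $h$-triangular.

**Lemma 3.3.** *Let $f$ be supported on an $h$-triangular set of size at most $K$, where $K\ge2$. For every integer $r\ge1$,*
$$\|f\|_1\le K^{85r}N_s(f),\qquad s=20h+8\lceil(\log K)/r\rceil+9 .$$

The proof is in Section 3.2. The last lemma deals with the positive part of $f$, whose support may be huge. A set $Y$ *shatters* $S\subseteq[n]$ if all $2^{|S|}$ patterns on $S$ occur in $Y$.

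**Lemma 3.4.** *Let $t\ge1$, $m=2^{t+1}$, and let $Y\subseteq\{0,1\}^n$ have size at least $m^2$. In time $\mathrm{poly}(n,|Y|)$ one can find one of the following.*

1. *A set $S$ of $t$ coordinates shattered by $Y$.*
2. *Sets $S_1,\dots,S_m$ of size at most $t/2$ with this property: for every $X\subseteq\{0,1\}^n$ with $|X|<2^t$, there are a unit vector $b\in\mathbb R^m$ and a point $y\in Y$ such that $p=\sum_ib_i\chi_{S_i}$ vanishes on $X$ and $p(y)^2\ge m^{-3}$.*

The proof is in Section 3.3. We combine this lemma with the branch-and-prune scheme of [DRWY12].

**Corollary 3.5.** *Let $t\ge1$ and $m=2^{t+1}$. If $f$ is negative at fewer than $2^t$ points, then there is a set $Y$ with $|Y|<m^2$ and $\|f-f1_Y\|_1\le w(f)\,m^6N_t(f)$.*

*Proof.* Let $X=\{f<0\}$. We maintain a list of prefixes, starting with the empty one. For $j=1,\dots,n$, we replace each prefix by its two extensions of length $j$, and then discard prefixes one at a time until fewer than $m^2$ remain.

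To choose a prefix to discard, apply Lemma 3.4 in $\{0,1\}^j$ to the current list and to the set of prefixes of $X$. In the first case, one of the $2^t$ subcubes obtained by fixing $S$ misses $X$. Let $q$ be its indicator, and let $y$ be a prefix in the list that lies in it. In the second case, let $q=p^2/p(y)^2$, and note that $p\in\sqrt m\,\mathcal Q_{\lfloor t/2\rfloor}$.

In both cases $q\in m^4\mathcal Q_t$ is non-negative, vanishes on $X$, and equals $1$ on the subcube $C$ of strings that begin with $y$. Hence $fq\ge0$ everywhere, and
$$\|f1_C\|_1\le\langle f,q\rangle\le m^4N_t(f).$$
We discard $y$.

Let $Y$ be the final list. Its complement is the disjoint union of at most $nm^2$ discarded subcubes, and at most $|\mathrm{supp}(f)|$ of them meet the support of $f$. Summing over these subcubes proves the bound. ∎

*Proof of Proposition 3.1.* We may assume $f\neq0$, and we use induction on $t$. If $t=0$, then $f\ge0$ and $\|f\|_1=N_0(f)$.

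Let $t\ge1$, and put
$$m=2^{t+1},\qquad h=\lfloor t/100\rfloor,\qquad B=2^{G(t-h-1)}\ge1.$$
Take $Y$ from Corollary 3.5, and let $g=f1_Y$. Call a subcube of codimension $s\le t$ *light* if $g$ is negative at fewer than $2^{t-s}$ of its points. The whole cube is light. For $y\in Y$, let $C_y$ be a light subcube containing $y$ whose codimension $d(y)$ is as large as possible. Call $y$ *deep* if $d(y)>h$ and *shallow* otherwise, and split $g=g_{\rm deep}+g_{\rm sh}$ accordingly.

If $y$ is deep, the induction hypothesis applies to $g1_{C_y}$ with $t-d(y)$ in place of $t$. Together with Claim 2.1, it gives
$$|g(y)|\le\|g1_{C_y}\|_1\le m^2\,2^{G(t-d(y))}N_{t-d(y)}(g1_{C_y})\le m^2B\,N_t(g).$$
Therefore
$$\|g_{\rm deep}\|_1\le m^4B\,N_t(g).\tag{2}$$

We claim that the shallow points form an $h$-triangular set. Let $y$ be shallow, and let $y'\ne y$ be a point of $Y\cap C_y$. Split $C_y$ along a coordinate where $y$ and $y'$ differ. One half contains at most half of the negative points of $C_y$, and so it is light. By maximality it is not the half containing $y$. Thus it contains $y'$, and $d(y')>d(y)$. Ordering the shallow points by increasing $d$ proves the claim.

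It follows that
$$\|g_{\rm sh}\|_1\le m^{6800}N_t(g_{\rm sh}).\tag{3}$$
Indeed, if $t<100$, then $h=0$, so there is at most one shallow point and (3) is trivial. If $t\ge100$, apply Lemma 3.3 with $K=m^2$ and $r=40$. The degree it requires is
$$20h+8\lceil(t+1)/20\rceil+9\le0.6t+18\le t.$$

Since $N_t(g_{\rm sh})\le N_t(g)+\|g_{\rm deep}\|_1$, inequalities (2) and (3) give $\|g\|_1\le3m^{6804}B\,N_t(g)$. By Corollary 3.5, $N_t(g)\le N_t(f)+\|f-g\|_1\le2w(f)m^6N_t(f)$. Hence
$$\|f\|_1\le\|g\|_1+\|f-g\|_1\le7\,w(f)\,m^{6810}B\,N_t(f).$$
Finally, $4\le m\le2^{100(h+1)}$, so $7m^{6810}\le m^{6812}\le2^{G(h+1)}$. This completes the induction. ∎

*Proof of Theorem 1.2.* Combine Proposition 3.1 with Claim 2.2, and take $c=2^{-G}/6$. ∎

*Proof of Corollary 1.3.* If $f$ is supported on $X$, then $f$ or $-f$ is negative at no more than $k/2<2^d$ points. The first part is therefore a case of Theorem 1.2. Proposition 3.1 also gives $\|f\|_1\le k^{G+1}N_d(f)$.

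For the second part, consider the polynomials of degree at most $d$ that are bounded by $k^{G+1}$ on the cube. Their restrictions to $X$ form a compact convex set, whose support function is at least $\|\cdot\|_1$ by the last inequality. So this set contains $[-1,1]^X$. ∎

### 3.1 Proof of Lemma 3.2

**Lemma 3.2 (restated).** *If $|\mathrm{supp}(f)|\le k$ and $2^s\ge2k^4$, then $\|f\|_\infty\le4k^3N_s(f)$.*

For a real square matrix $H$ with singular values $\sigma_i$, put $\Phi(H)=\sum_i\sigma_i^{1/3}$. We first show that adding a rank one matrix in a new direction cannot decrease $\Phi$.

**Claim 3.6.** *Let $u$ and $v$ be unit vectors at distance at least $1/2$ from the ranges of $H$ and $H^T$, respectively. Then $\Phi(H+\tau uv^T)\ge\Phi(H)$ for all $\tau>0$.*

*Proof.* Let $\Delta_\lambda(H)=\det(I+\lambda^2H^TH)$. A change of variable for each singular value gives
$$\int_0^\infty\ln\Delta_\lambda(H)\,\lambda^{-4/3}\,d\lambda=\kappa\,\Phi(H),\qquad \kappa=\int_0^\infty\ln(1+\lambda^2)\,\lambda^{-4/3}\,d\lambda\in(0,\infty).\tag{4}$$

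Put $A=(I+\lambda^2HH^T)^{-1}$ and $B=(I+\lambda^2H^TH)^{-1}$, so that $AH=HB$. We have $\Delta_\lambda(H)=\det M$, where
$$M=\begin{pmatrix}I&\lambda H\\-\lambda H^T&I\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}A&-\lambda HB\\\lambda H^TA&B\end{pmatrix}.$$
Let $z=\lambda\tau$, $\bar u=(u,0)$ and $\bar v=(0,v)$. Replacing $H$ by $H+\tau uv^T$ adds $z(\bar u\bar v^T-\bar v\bar u^T)$ to $M$. The determinant formula for a rank two update gives
$$\frac{\Delta_\lambda(H+\tau uv^T)}{\Delta_\lambda(H)}=\det\begin{pmatrix}1+z\gamma&z\beta\\-z\alpha&1+z\gamma\end{pmatrix}=(1+z\gamma)^2+z^2\alpha\beta,$$
where $\alpha=u^TAu$, $\beta=v^TBv$ and $\gamma=\lambda u^THBv$.

The matrix $A$ is positive definite, and is the identity on the orthogonal complement of the range of $H$. So $\alpha\ge1/4$, and similarly $\beta\ge1/4$. Also $|\gamma|\le\max_i\lambda\sigma_i/(1+\lambda^2\sigma_i^2)\le1/2$. The ratio is thus at least $(1-z/2)^2\ge\exp(-2z)$ for $z\le1$, and at least $z^2/16$ for $z\ge1$. By (4),
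$$\kappa\big(\Phi(H+\tau uv^T)-\Phi(H)\big)\ge\tau^{1/3}\left(-\int_0^12z^{-1/3}dz+\int_1^\infty\frac{2\ln z-\ln16}{z^{4/3}}\,dz\right).$$
The bracket equals $-3+18-3\ln16$, which is positive. ∎

**Proposition 3.11** below is not needed for arbitrary norms; the Euclidean case is the one we use, and we number it in sequence.

**Proposition 3.7.** *Let $P_1,\dots,P_n$ be commuting idempotent operators on a Euclidean space of dimension at most $k$, with $\|P_a\|\le2$ and $\|I-P_a\|\le2$ for all $a$. Then $\|P_1\cdots P_n\|\le k^3$.*

*Proof.* Work in an orthonormal basis. Since $\Phi(I)\le k$, it is enough to prove that $\Phi(PE)\le\Phi(E)$ whenever $P$ is one of the $P_a$ and $E$ commutes with $P$.

Let $Q=I-P$, and take a singular value decomposition $QE=EQ=\sum_l\tau_lu_lv_l^T$ with all $\tau_l>0$. Then $Qu_l=u_l$ and $Q^Tv_l=v_l$. We pass from $PE$ to $E$ by adding these terms one at a time. Let
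$$H=PE+\sum_{i<l}\tau_iu_iv_i^T.$$
The vector $Q^Tu_l$ has norm at most $2$ and inner product $1$ with $u_l$. It is orthogonal to the range of $H$, because $QP=0$ and $u_l^TQu_i=0$ for $i<l$. So $u_l$ is at distance at least $1/2$ from that range. In the same way, the vector $Qv_l$ shows that $v_l$ is at distance at least $1/2$ from the range of $H^T$. By Claim 3.6, no step decreases $\Phi$. ∎

To turn this operator bound into a polynomial, we use Agler's separation and realization argument (see [AM02]), which we give in full.

*Proof of Lemma 3.2.* Assume $f\ne0$. Let $X=\mathrm{supp}(f)$, and choose $x$ with $|f(x)|=\|f\|_\infty$. In $\mathbb R^X$, let $\mathbf 1$ be the all-ones vector, let $\delta_x$ be the indicator of $x$, and let $D_a$ be multiplication by $\chi_a$. We claim that there are positive semidefinite matrices $R_0,\dots,R_n$ with
$$\mathbf 1\mathbf 1^T-k^{-6}\delta_x\delta_x^T=\sum_{a=0}^n\big(R_a-\tfrac14D_aR_aD_a\big).\tag{5}$$

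The possible right-hand sides form a convex cone. It is closed, because the trace of the right-hand side is $\frac34\sum_a\mathrm{tr}R_a$. If (5) has no solution, separation gives a symmetric matrix $\Gamma$ with
$$D_a\Gamma D_a\preceq4\Gamma\quad(0\le a\le n),\qquad \mathbf 1^T\Gamma\mathbf 1<k^{-6}\delta_x^T\Gamma\delta_x .$$
The case $a=0$ says that $\Gamma\succeq0$. Adding a small multiple of $I$ preserves both conditions, so we may assume that $\Gamma$ defines a Euclidean norm. In this norm $\|D_a\|\le2$, so the idempotents $P_a=(I+\chi_a(x)D_a)/2$ satisfy the hypotheses of Proposition 3.7. But their product maps $\mathbf 1$ to $\delta_x$, and hence has norm greater than $k^3$. This contradiction proves (5).

Write $R_a(y,y')=\langle\phi_a(y),\phi_a(y')\rangle$ and $\phi=\bigoplus_a\phi_a$. Let $Z(y)$ be the query matrix that multiplies block $a$ by $\chi_a(y)$. Equation (5) says that the two families of vectors
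$$\big(1,\ \tfrac12Z(y)\phi(y)\big)\qquad\text{and}\qquad\big(k^{-3}\delta_x(y),\ \phi(y)\big),\qquad y\in X,$$
have the same Gram matrix. So some matrix $\begin{pmatrix}\alpha&u^T\\v&W\end{pmatrix}$ of norm at most $1$ maps the first family to the second. Its second row gives $\phi(y)=\sum_{i\ge0}2^{-i}(WZ(y))^iv$. Its first row then gives, for $y\in X$,
$$k^{-3}\delta_x(y)=\alpha+\sum_{i\ge1}2^{-i}\,u^TZ(y)\big(WZ(y)\big)^{i-1}v .$$
The $i$-th term lies in $2^{-i}\mathcal Q_i$, and $|\alpha|\le1$. Take the inner product with $f$ and cut the sum after $i=s$. This yields
$$k^{-3}\|f\|_\infty\le2N_s(f)+2^{-s}\|f\|_1\le2N_s(f)+\tfrac12k^{-3}\|f\|_\infty.\qquad∎$$

### 3.2 Proof of Lemma 3.3

**Lemma 3.3 (restated).** *Let $f$ be supported on an $h$-triangular set of size at most $K$, where $K\ge2$. For every integer $r\ge1$, we have $\|f\|_1\le K^{85r}N_s(f)$ with $s=20h+8\lceil(\log K)/r\rceil+9$.*

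*Proof.* Assume $f\neq0$, and put $\ell=\lceil(\log K)/r\rceil+1$. Then $\ell\ge2$ and $2K^{1/r}\le2^\ell\le K^3$.

We first find a range of magnitudes over which the number of points grows slowly. For $0\le i\le r$, let
$$Y_i=\{y:|f(y)|\ge K^{-85i}\|f\|_\infty\}.$$
Since $|Y_0|\ge1$ and $|Y_r|\le K$, there is an $i<r$ with $|Y_{i+1}|\le K^{1/r}|Y_i|$. Fix this $i$, and put
$$\theta=K^{-85i}\|f\|_\infty,\qquad\omega(y)=(|f(y)|/\theta)^{1/20}.$$

Let $V$ be the matrix with rows indexed by $y\in Y_{i+1}$, columns indexed by $x\in Y_i$, and entries $\omega(y)1_{C_x}(y)$. The square matrix $V_0=(1_{C_x}(y))_{y,x\in Y_i}$ is triangular with unit diagonal. As $\omega\ge1$ on $Y_i$, we have $V^TV\succeq V_0^TV_0$. By Claim 2.3, at least $|Y_i|/2$ singular values of $V$ are at least $1/K$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors.

The trace of $\Pi$ is at least $|Y_i|/2$, so some $z\in Y_{i+1}$ has $\Pi_{zz}\ge2^{-\ell}$. The vector $u=\Pi\delta_z/\Pi_{zz}$ satisfies
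$$u(z)=1,\qquad\|u\|_2^2=1/\Pi_{zz}\le2K^{1/r}\le2^\ell,$$
where we take $z$ to maximize $\Pi_{zz}$. Also $u=Vb$ for a vector $b$ with $\|b\|_2\le K\|u\|_2\le K^2$, and so $\|b\|_1\le K^3$. Hence the polynomial $p=\sum_{x\in Y_i}b_x1_{C_x}$ lies in $K^3\mathcal Q_h$, and $\omega p=u$ on $Y_{i+1}$.

Now consider $g=fp^{20}/\theta$. On $Y_{i+1}$ we have $|g|=u^{20}$. Let $M=2^{2\ell}$, and let $g'$ be the restriction of $g$ to the $M$ points of $Y_{i+1}$ where $|u|$ is largest, or to all of $Y_{i+1}$ if it has fewer points. Then $\|g'\|_\infty\ge1$.

At the other points of $Y_{i+1}$ we have $u^2\le2^\ell/M=2^{-\ell}$. They contribute at most $2^{-9\ell}\|u\|_2^2\le2^{-8\ell}$ to $\|g-g'\|_1$. The points outside $Y_{i+1}$ contribute at most $K\cdot K^{-85}\cdot K^{60}=K^{-24}\le2^{-8\ell}$. Thus
$$\|g-g'\|_1\le2^{1-8\ell}\le\frac1{8M^3}.$$
Applying Lemma 3.2 to $g'$, we get
$$N_{8\ell+1}(g)\ge N_{8\ell+1}(g')-\|g-g'\|_1\ge\frac1{4M^3}-\frac1{8M^3}\ge K^{-21}.$$

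On the other hand, $p^{20}\in K^{60}\mathcal Q_{20h}$ and $s=20h+8\ell+1$. So Claim 2.1 gives $N_{8\ell+1}(g)\le K^{60}N_s(f)/\theta$. Therefore $\theta\le K^{81}N_s(f)$, and
$$\|f\|_1\le K\|f\|_\infty\le K^{1+85(r-1)}\theta\le K^{85r}N_s(f).\qquad∎$$

### 3.3 Proof of Lemma 3.4

We use the well known connection between standard monomials and shattering (see [ARS02]).

*Proof.* Order the sets $S\subseteq[n]$ by the value $\sum_{a\in S}2^a$. Let $\mathcal B$ consist of those $S$ for which $\chi_S$, as a function on $Y$, is not a linear combination of earlier characters. These characters form a basis of $\mathbb R^Y$, so $|\mathcal B|=|Y|$.

The family $\mathcal B$ is closed under taking subsets. Indeed, if $T\subseteq S$ and $\chi_T$ is a combination of earlier characters, then multiplying by $\chi_{S\setminus T}$ expresses $\chi_S$ through characters earlier than $S$. It follows that $\mathcal B$ can be computed in order with at most $n|Y|$ rank tests, since each member with largest element $a$ is obtained by adding $a$ to an earlier member.

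Every $S\in\mathcal B$ is shattered by $Y$. Otherwise, the indicator of a missing pattern would give a relation $\sum_{T\subseteq S}\pm\chi_T=0$ on $Y$. So if $\mathcal B$ has a member of size $t$, the first alternative holds.

Suppose instead that all members have size at most $t-1$. Each is then the union of two members of size at most $t/2$, so there are at least $\sqrt{|Y|}\ge m$ members of that size. Let $S_1,\dots,S_m$ be $m$ of them. Their characters are linearly independent on $Y$, so there are $y_1,\dots,y_m\in Y$ for which $V=(\chi_{S_i}(y_j))_{j,i}$ is nonsingular.

By Claim 2.3, $\|Vb\|_2\ge\|b\|_2/m$ for all $b$ in a subspace of dimension at least $m/2=2^t$. If $|X|<2^t$, this subspace contains a unit vector $b$ for which $p=\sum_ib_i\chi_{S_i}$ vanishes on $X$. Then $\sum_jp(y_j)^2\ge m^{-2}$, so $p(y_j)^2\ge m^{-3}$ for some $j$. ∎

### 3.4 Tightness

Let $1\le d\le n$. Let $\pi_+$ and $\pi_-$ be uniform on the strings of even and of odd weight in $\{0,1\}^d\times\{0\}^{n-d}$. Their supports are disjoint and have size $2^{d-1}$.

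Under $T_\mu$, the first $d$ bits have the laws $2^{-d}(1\pm\mu^d\chi_{[d]})$, and the other bits carry no information. So $f=\pi_+-\pi_-$ satisfies $\|T_\mu f\|_1=\mu^d\|f\|_1$, and the power of $\mu$ in Corollary 1.3 is optimal. Telling $\pi_+$ from $\pi_-$ amounts to finding the sign of a coin of bias $\pm\mu^d$, which takes $\Omega(\mu^{-2d})$ samples. With $d=\lfloor\log k\rfloor+1$, this matches the factor $\mu^{-2t}$ in Theorem 1.1.

For $\mu\le1/2$, the function $\nu_\mu-2^{-d}\mu^d\chi_{[d]}$ on $\{0,1\}^d$ is a probability distribution, because $\nu_\mu\ge2^{-d}(1-\mu)^d$. Its Fourier coefficient at $[d]$ is zero, and the others agree with those of $\nu_\mu$. Use it as the noise on the first $d$ bits, with independent flips on the rest. This is a $(\mu,d-1)$-channel with $\Lambda\pi_+=\Lambda\pi_-$. Hence the independence required in Theorems 1.1 and 1.2 and in Corollary 1.3 cannot be lowered by one.

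Finally, some power of $w(f)$ must appear in Theorem 1.2. Let $f$ be the uniform distribution on strings of weight one, minus the point mass at $0$. Then $T_\mu f/\nu_\mu$ is, under $\nu_\mu$, an average of $n$ independent centered variables of variance $4\mu^2/(1-\mu^2)$. So $\|T_\mu f\|_1=O_\mu(n^{-1/2})$, although $\|f\|_1=2$ and $f$ has a single negative value.

## 4 The recovery algorithm

Throughout this section $t=\lfloor\log k\rfloor+1$ and $m=2^{t+1}$, so that $k<2^t$ and $m\le4k$. The algorithm first finds a short list that carries almost all the mass of $\pi$.

**Lemma 4.1.** *Suppose that we can query estimates of $\langle\pi,\chi_S\rangle$ for $|S|\le t$, each with error at most $\eta$. With $\mathrm{poly}(n,k)$ queries and in polynomial time, we can find a nonempty set $Y$ with $|Y|<m^2$ and $\pi(Y)\ge1-3km^4\eta$.*

The proof is in Section 4.1. The algorithm then builds a few tests that control $N_t$ for all functions on the list at once.

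**Lemma 4.2.** *Let $Y\subseteq\{0,1\}^n$ have size $L\ge1$, and let $\eta<1$ be a power of $1/2$. In time $\mathrm{poly}(L,n,t,\log(1/\eta))$ one can construct polynomials $p_1,\dots,p_L$ of degree at most $t$, bounded by $1$ on the cube and computable within the same time bound, such that every $f$ supported on $Y$ satisfies*
$$N_t(f)\le6L^2\Big(\max_i|\langle f,p_i\rangle|+\eta\|f\|_1\Big).$$

The proof is in Section 4.2.

*Proof of Theorem 1.1.* Let $p$ have degree at most $t$ and satisfy $|p|\le1$. Given a sample $y$, draw $e^{(j)}\sim\nu_{j/t}$ for $0\le j\le t$, and form $\sum_jc_j\,p(y+e^{(j)})$. By Claim 2.2, this quantity has mean $\langle\pi,p\rangle$ and absolute value at most $(6/\mu)^t$. By Hoeffding's inequality,
$$O\big((6/\mu)^{2t}\eta^{-2}\log(4F/\delta)\big)$$
samples suffice to estimate $\langle\pi,p\rangle$ within $\eta$ for any fixed family of $F$ such polynomials, with failure probability at most $\delta/2$. The algorithm has three steps.

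1. Store a batch of samples, together with their vectors $e^{(j)}$, large enough for the at most $(n+1)^t$ characters of degree at most $t$. Find $Y$ by Lemma 4.1, computing only the estimates that it queries.
2. Construct $p_1,\dots,p_L$ by Lemma 4.2. From a fresh batch, compute estimates $a_i$ of $\langle\pi,p_i\rangle$.
3. By linear programming, output a distribution $\pi'$ on $Y$ that minimizes $\max_i|\langle\pi',p_i\rangle-a_i|$.

Assume that all estimates are within $\eta$, and let $\beta=1-\pi(Y)\le3km^4\eta$. Some distribution on $Y$ is within $2\beta$ of $\pi$ in the $L_1$ norm. So the minimum in step 3 is at most $2\beta+\eta$. The function $f=\pi'-\pi1_Y$ therefore satisfies $|\langle f,p_i\rangle|\le3\beta+2\eta$ for all $i$, and $\|f\|_1\le2$.

Although $\pi'$ need not be supported on $k$ points, $f$ is negative at no more than $k<2^t$ points. By Proposition 3.1 and Lemma 4.2,
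$$\|\pi'-\pi\|_1\le\beta+\|f\|_1\le\beta+m^2\,2^{Gt}\cdot6m^4(3\beta+4\eta)\le k^{O(1)}\eta .$$
Choosing $\eta=\varepsilon/k^{O(1)}$, rounded down to a power of $1/2$, gives the stated accuracy, sample size and running time. ∎

### 4.1 Proof of Lemma 4.1

*Proof.* We run the procedure from the proof of Corollary 3.5, now with $X=\mathrm{supp}(\pi)$. Since $X$ is unknown, we must explain how to pick, from a list of at least $m^2$ prefixes, one of mass at most $3m^4\eta$. This suffices, because the discarded subcubes are disjoint and at most $k$ of them have positive mass. Apply Lemma 3.4 to the list.

In the first case, the queries give the mass of each of the $2^t$ subcubes on $S$ within $\eta$. One of these subcubes has mass zero, so the one with the smallest estimate has mass at most $2\eta$. Discard any prefix of the list that lies in it.

In the second case, let $v(y)=(\chi_{S_i}(y))_{i\le m}$ and $M=\mathbb E_{x\sim\pi}\,v(x)v(x)^T$. The entries of $M$ are expectations of characters of degree at most $t$. So the queries give a symmetric matrix within $m\eta$ of $M$ in norm. Adding $2m\eta I$ to it, we obtain a matrix $M'$ with
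$$M+m\eta I\preceq M'\preceq M+3m\eta I .$$
Discard the prefix $y$ that maximizes $\lambda(y)=v(y)^TM'^{-1}v(y)$.

If $y$ has mass $\beta_y$, then $\beta_yv(y)v(y)^T\preceq M'$, and so $\beta_y\le1/\lambda(y)$. Lemma 3.4 provides a unit vector $b$ and a prefix $y'$ in the list with $b^TMb=0$ and $\langle b,v(y')\rangle^2\ge m^{-3}$. By Cauchy-Schwarz,
$$\lambda(y)\ge\lambda(y')\ge\frac{\langle b,v(y')\rangle^2}{b^TM'b}\ge\frac1{3m^4\eta}.\qquad∎$$

### 4.2 Proof of Lemma 4.2

We first construct a good test for a single function, using a regularized variant of the semidefinite program of Barnum, Saks and Szegedy [BSS03].

**Claim 4.3.** *Given a rational function $f$ on $Y$ with $\|f\|_1=1$, one can construct a polynomial $p$ of degree at most $t$, with $|p|\le1$ on the cube and $\langle f,p\rangle\ge N_t(f)-\eta$. Both the construction and the evaluation of $p$ take time polynomial in $L,n,t,\log(1/\eta)$ and the bit length of $f$.*

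*Proof.* Let $\zeta=\eta^2/(t+2)^2$, and let $D_a$ be multiplication by $\chi_a$ on $\mathbb R^Y$. The variables are a vector $g\in\mathbb R^Y$ and symmetric matrices $R_{j,a}$ for $1\le j\le t$ and $0\le a\le n$. Write
$$\Gamma_0=\mathbf 1\mathbf 1^T+\zeta I,\qquad\Gamma_j=\sum_aD_aR_{j,a}D_a+\zeta I .$$
We maximize $\langle f,g\rangle$ subject to
$$R_{j,a}\succeq0,\qquad\sum_aR_{j,a}\preceq\Gamma_{j-1},\qquad gg^T\preceq\Gamma_t .$$
The last constraint is a linear matrix inequality by Schur complements.

The optimum is at least $N_t(f)$. To see this, take a function of the form (1), and let $g$ be its restriction to $Y$. For each $y\in Y$, consider the vector to which $Z_j(y)$ is applied, restricted to the positions where $Z_j$ has the entry $\chi_a$. Let $R_{j,a}$ be the Gram matrix of these vectors. The constraints hold because every $W_j$ has norm at most $1$.

The feasible region is bounded, since $\mathrm{tr}\,\Gamma_j\le L(1+(j+1)\zeta)$. It contains the ball of radius $\zeta/(4n+4)$ around the point $R_{j,a}=\zeta I/(2n+2)$, $g=0$. So the ellipsoid method [GLS88] finds, in polynomial time, a rational feasible point whose value is within $\zeta$ of the optimum. From this point define, for every $y\in\{0,1\}^n$,
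$$A_j(y)=\sum_a\chi_a(y)D_aR_{j,a}\Gamma_{j-1}^{-1},\qquad p(y)=g^T\Gamma_t^{-1}A_t(y)\cdots A_1(y)\mathbf 1 .$$
This polynomial has degree at most $t$, and it can be evaluated in exact rational arithmetic.

Put $|v|_j=(v^T\Gamma_j^{-1}v)^{1/2}$. For any vectors $\xi$ and $v$, and with $u=\Gamma_{j-1}^{-1}v$, Cauchy-Schwarz gives
$$|\xi^TA_j(y)v|\le\Big(\sum_a\xi^TD_aR_{j,a}D_a\xi\Big)^{1/2}\Big(\sum_au^TR_{j,a}u\Big)^{1/2}\le(\xi^T\Gamma_j\xi)^{1/2}\,|v|_{j-1}.$$
Thus $|A_j(y)v|_j\le|v|_{j-1}$. Since $|\mathbf 1|_0\le1$ and $|g|_t\le1$, we conclude that $|p(y)|\le1$ on the whole cube.

For $y\in Y$ we have
$$\mathbf 1=\Gamma_0\delta_y-\zeta\delta_y,\qquad A_j(y)\Gamma_{j-1}\delta_y=\Gamma_j\delta_y-\zeta\delta_y,\qquad|\zeta\delta_y|_j\le\sqrt\zeta .$$
By induction, $|A_t(y)\cdots A_1(y)\mathbf 1-\Gamma_t\delta_y|_t\le(t+1)\sqrt\zeta$. Hence $|p(y)-g(y)|\le(t+1)\sqrt\zeta$, and
$$\langle f,p\rangle\ge N_t(f)-\zeta-(t+1)\sqrt\zeta\ge N_t(f)-\eta.\qquad∎$$

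We now select the tests by the barycentric spanner procedure of Awerbuch and Kleinberg [AK08].

*Proof of Lemma 4.2.* We maintain polynomials $p_1,\dots,p_L$ and a basis $g_1,\dots,g_L$ of $\mathbb R^Y$. The entries of $g_i$ are multiples of $\eta$ in $[-1,1]$, and $|g_i-p_i|\le\eta$ on $Y$. Initially the $g_i$ are the vectors $\eta\delta_y$, and all $p_i$ are zero. Let $f_1,\dots,f_L$ denote the current dual basis. Repeat the following moves for as long as one of them applies to some $i$.

- If $\eta|f_i(y)|>2$ for some $y$, replace $(g_i,p_i)$ by $(\eta\delta_y,0)$.
- Let $p$ be given by Claim 4.3 for $f_i/\|f_i\|_1$, and let $g$ be $p|_Y$ rounded towards zero to multiples of $\eta$. If $\langle f_i,g\rangle>2$, replace $(g_i,p_i)$ by $(g,p)$.

Replacing $g_i$ by a vector $g$ multiplies the determinant of the basis by $\langle f_i,g\rangle$. So each move at least doubles its absolute value, which starts at $\eta^L$ and never exceeds $L^{L/2}$. There are therefore $O(L\log(L/\eta))$ moves. The rounding keeps all bit lengths polynomial.

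When no move applies, $\eta\|f_i\|_1\le2L$ and $N_t(f_i)\le2+2\eta\|f_i\|_1\le6L$ for every $i$. Any $f$ on $Y$ equals $\sum_i\langle f,g_i\rangle f_i$. Hence
$$N_t(f)\le6L^2\max_i|\langle f,g_i\rangle|\le6L^2\Big(\max_i|\langle f,p_i\rangle|+\eta\|f\|_1\Big).\qquad∎$$

## 5 Open problems

We have shown that a function with $k$ nonzero values has inverse polynomial correlation with a bounded polynomial of degree $\lfloor\log k\rfloor$. The coefficients of our polynomials may have a large sum, so we do not obtain a single large Fourier coefficient. The following question of Lovett and Zhang is therefore not settled here.

**Problem 5.1** ([LZ15, Problem 4.2]). *Can the bounded polynomial be taken to be a single character of degree $O(\log k)$?*

For the same reason, our analysis needs the small marginals of the noise to be exact.

**Problem 5.2.** *Is recovery possible in polynomial time if the marginals of the noise on $O(\log k)$ coordinates are only inverse polynomially close to independent?*

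Lemma 3.2 loses only a small power of $k$, whereas lowering the degree to its optimal value costs us a very large one.

**Problem 5.3.** *What is the smallest exponent of $k$ for which the second part of Corollary 1.3 holds?*
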